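\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}

\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\halpha}{\widehat{\alpha}}
\newcommand{\distr}{\stackrel{\mathcal L}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Cor}[Lem]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large A short proof of the Barczy--Pap limit theorem}\\[2mm]
{\bfseries\Large for time inhomogeneous diffusion processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
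\end{center}

\begin{abstract}
Let $X$ solve the SDE $\dd X_t=\alpha b(t)X_t\,\dd t+\sigma(t)\,\dd B_t$ on $[0,T)$, where $0<T\leq\infty$. Barczy and Pap found conditions under which the error of the maximum likelihood estimator of $\alpha$, multiplied by the square root of the Fisher information, converges in law to $\pm\frac{1}{\sqrt2}\int_0^1W_s\,\dd W_s\big/\int_0^1W_s^2\,\dd s$, with $W$ a standard Wiener process. They extended this to sublinear perturbations of the drift.

We give a short proof of both statements under the original hypotheses. One mean square inequality compares the score, the observed information and the Fisher information with those of a self-similar model, and the perturbation is controlled by a bound of the form $m\leq A+Km^\gamma$ with $\gamma<1$. The same inequality yields their Cauchy limit without a martingale limit theorem.
\end{abstract}

\section{Introduction}

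Likelihood theory for the drift of a continuously observed diffusion is built on the martingale property of the score; see Feigin \cite{Fei} and the monographs of Basawa and Prakasa Rao \cite{BasRao} and Liptser and Shiryaev \cite{LipShi}. If the normalized observed information converges in probability to a positive limit, martingale limit theorems give a normal or mixed normal limit for the maximum likelihood estimator (MLE). This note is mainly about the singular case, in which the normalized observed information converges only in law.

Throughout, $T\in(0,\infty]$, the functions $b:[0,T)\to\RR$ and $\sigma:[0,T)\to(0,\infty)$ are continuous, $a:\RR\to\RR$ is Lipschitz, and $B$ is a standard Wiener process. The parameter $\alpha\in\RR$ is to be estimated from the solution of the stochastic differential equation (SDE)
\begin{equation}\label{SDE_Y}
 \dd Y_t=\alpha b(t)a(Y_t)\,\dd t+\sigma(t)\,\dd B_t,\qquad t\in[0,T),\qquad Y_0=0.
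\end{equation}
When $a(x)=x$ we write $X$ for the solution:
\begin{equation}\label{SDE_X}
 \dd X_t=\alpha b(t)X_t\,\dd t+\sigma(t)\,\dd B_t,\qquad t\in[0,T),\qquad X_0=0.
\end{equation}

For the Ornstein--Uhlenbeck process ($T=\infty$, $b\equiv\sigma\equiv1$) the limit law of the MLE is classical: it is normal for $\alpha<0$, Cauchy for $\alpha>0$, and of Dickey--Fuller type for $\alpha=0$. Luschgy obtained normal and Cauchy limits for \eqref{SDE_X} with $T=\infty$ and $\sigma\equiv1$ in \cite[Section 4.2]{Lus1}, and treated a singular case in \cite[Example 8.1]{Lus2}. Dietz and Kutoyants \cite{DieKut} studied sublinear perturbations of the explosive Ornstein--Uhlenbeck process. (These three papers are quoted here after \cite{BP}.)

The main theorem of Barczy and Pap \cite{BP} gives the Dickey--Fuller limit for a general horizon $T$. It has two forms, one for \eqref{SDE_X} and one for a sublinear perturbation of it; these are \cite[Theorems 2.5 and 4.3]{BP}, in the numbering of the arXiv version. Their proof of the first form applies a family of time changes to the stochastic integrals and then verifies four separate convergences. Their proof of the second uses a lemma on the existence of the MLE, six remainder terms, a generalized Gr\"onwall inequality, and three cases according to the sign of $\alpha$. In \cite[Theorem 3.6]{BP2} they gave another proof, by Laplace transforms, for a special family of linear equations. We know of no other proof in full generality.

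In the first part of this note we prove the linear form, Theorem \ref{linear}. The normalized error is a scale invariant function of three quantities: the score and the square roots of the observed and the Fisher information. All three depend in a $1$-Lipschitz way on the integrand of the score. We may therefore replace this integrand, before any rescaling, by one for which the law of the triple is known exactly (Lemma \ref{main_lemma}). A different replacement gives the Cauchy limit (Theorem \ref{cauchy}), and strong consistency is a by-product (Corollary \ref{consistency}).

In the second part we prove the perturbed form, Theorem \ref{perturbed}, from the same lemma and one moment bound. The existence of the MLE and the growth of the Fisher information need no separate arguments, and there are no cases to distinguish. The proofs of Theorems \ref{linear} and \ref{perturbed} use It\^o's formula and isometry, Slutsky's lemma, the continuous mapping theorem, and the standard facts about \eqref{SDE_Y} recalled at the start of Section \ref{sec_linear}.

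No result of \cite{BP} is used, but several ingredients come from there. These are the martingale $M$, its variance $v$ as a clock, the function $c$, the variation of constants formula \eqref{voc}, and the finiteness of the integral in \eqref{K}. Barczy and Pap in turn credit some ideas of their proof of the linear form to Luschgy \cite{Lus2}.

\section{The linear time inhomogeneous SDE}\label{sec_linear}

We set up the notation for the general equation \eqref{SDE_Y}, so that it also serves Section \ref{sec_perturbed}. Write $\|\xi\|:=(\EE\xi^2)^{1/2}$ for a random variable $\xi$, and $\distr$ for convergence in law. Limits and the symbols $o$, $O$ refer to $t\uparrow T$.

On each compact time interval the coefficients of \eqref{SDE_Y} are Lipschitz and of linear growth in the space variable, uniformly in time. Hence there is a unique strong solution, it is continuous, and $\|Y_t\|$ is bounded on compact subintervals of $[0,T)$; see \cite[Theorems 5.2.5 and 5.2.9]{KarShr}. The log-likelihood of $(Y_s)_{s\in[0,t]}$ is
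\[
 \ell_t(\theta)=\theta\int_0^t\frac{b(s)a(Y_s)}{\sigma(s)^2}\,\dd Y_s
  -\frac{\theta^2}{2}\int_0^t\frac{b(s)^2a(Y_s)^2}{\sigma(s)^2}\,\dd s,\qquad\theta\in\RR;
\]
see \cite[Theorem 7.20]{LipShi}. The MLE $\halpha^Y_t$ is its maximizer, and the Fisher information is $I_Y(t):=\EE\,\ell_t'(\alpha)^2$. For \eqref{SDE_X} we write $\halpha_t^X$ and $I_X(t)$.

Put
\begin{align*}
 \Phi(t)&:=\exp\Big\{\alpha\int_0^tb(s)\,\dd s\Big\},&
 c(t)&:=\frac{b(t)\Phi(t)^2}{\sigma(t)^2},\\
 M_t&:=\int_0^t\frac{\sigma(s)}{\Phi(s)}\,\dd B_s,&
 v(t)&:=\int_0^t\frac{\sigma(s)^2}{\Phi(s)^2}\,\dd s .
\end{align*}
The function $v$ is continuous and strictly increasing, and $M$ is a continuous centered Gaussian martingale with $\langle M\rangle_t=\EE M_t^2=v(t)$. By the product rule, $X=\Phi M$.

Call a progressively measurable process $H$ \emph{admissible} if $\int_0^t\|H_s\|^2\,\dd v(s)<\infty$ for all $t<T$. For such $H$ define
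\[
 S_t(H):=\int_0^tH_s\,\dd M_s,\qquad
 R_t(H):=\Big(\int_0^tH_s^2\,\dd v(s)\Big)^{1/2},\qquad
 N_t(H):=\|R_t(H)\|,
\]
and $\Gamma_t(H):=(S_t(H),R_t(H),N_t(H))$. For admissible $H$ and $G$,
\begin{equation}\label{lipschitz}
 \text{each coordinate of $\Gamma_t(H)-\Gamma_t(G)$ has $L_2$-norm at most $N_t(H-G)$.}
\end{equation}
For the first coordinate this is It\^o's isometry. For the other two it is the triangle inequality for the seminorms $R_t$ (path by path) and $N_t$.

The process relevant to estimation is
\begin{equation}\label{H}
 H_t=c(t)\,\frac{a(Y_t)}{\Phi(t)},
\end{equation}
which equals $c(t)M_t$ in the linear case. It is admissible, and $H\,\dd M=\sigma^{-1}b\,a(Y)\,\dd B$. Thus \eqref{SDE_Y} gives $\ell_t'(\theta)=S_t(H)-(\theta-\alpha)R_t(H)^2$. Consequently the MLE exists and is unique on the event $\{R_t(H)>0\}$, and
\begin{equation}\label{error}
 I_Y(t)=N_t(H)^2,\qquad
 \halpha_t^Y-\alpha=\frac{S_t(H)}{R_t(H)^2}\quad\text{on }\{R_t(H)>0\}.
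\end{equation}
In each theorem below we shall find that $R_t(H)\to\infty$ almost surely. So, almost surely, the MLE exists for all $t$ close enough to $T$, and the value assigned to it on $\{R_t(H)=0\}$ does not matter.

Here is the linear form of the theorem, \cite[Theorem 2.5]{BP}.

\begin{Thm}\label{linear}
Let $\alpha\in\RR$, and assume that
\begin{equation}\label{hyp}
 I_X(t)\to\infty\qquad\text{and}\qquad
 c(t)=\frac{b(t)}{\sigma(t)^2}\exp\Big\{2\alpha\int_0^tb(s)\,\dd s\Big\}\to C\in\RR\setminus\{0\}.
\end{equation}
Then, with a standard Wiener process $W$,
\[
 \sqrt{I_X(t)}\,\big(\halpha_t^X-\alpha\big)\distr
 \zeta_C:=\frac{\sign(C)}{\sqrt2}\,\frac{\int_0^1W_s\,\dd W_s}{\int_0^1W_s^2\,\dd s}.
\]
\end{Thm}

Both this theorem and its perturbed form will be read off from the next lemma.

\begin{Lem}\label{main_lemma}
Let $v(t)\to\infty$ and $C\neq0$, and let $H$ be an admissible process with
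\begin{equation}\label{close}
 \|H_t-CM_t\|=o\big(\sqrt{v(t)}\big).
\end{equation}
Then $R_t(H)\to\infty$ almost surely, and $N_t(H)S_t(H)/R_t(H)^2\distr\zeta_C$.
\end{Lem}

\noindent{\bf Proof.}
Fix $t\in(0,T)$. The process $W_u:=M_{v^{-1}(uv(t))}/\sqrt{v(t)}$, $u\in[0,1]$, is continuous, centered and Gaussian with covariance $\min(u,u')$, so it is a standard Wiener process. It\^o's formula and the substitution $u=v(s)/v(t)$ give, respectively,
\[
 S_t(M)=\frac{M_t^2-v(t)}{2}=v(t)\,\frac{W_1^2-1}{2},\qquad
 R_t(M)^2=v(t)^2\int_0^1W_u^2\,\dd u.
\]
Hence
\begin{equation}\label{exact}
 \frac{\Gamma_t(CM)}{v(t)}
 =\bigg(C\int_0^1W_u\,\dd W_u,\ \ |C|\Big(\int_0^1W_u^2\,\dd u\Big)^{1/2},\ \ \frac{|C|}{\sqrt2}\bigg),
\end{equation}
and the law of this vector does not depend on $t$.

Given $\varepsilon>0$, choose $t_\varepsilon<T$ with $\|H_s-CM_s\|^2\leq\varepsilon v(s)$ for $s\geq t_\varepsilon$. Then
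\[
 N_t(H-CM)^2=\int_0^t\|H_s-CM_s\|^2\,\dd v(s)
 \leq N_{t_\varepsilon}(H-CM)^2+\frac{\varepsilon}{2}\,v(t)^2 .
\]
Since $v(t)\to\infty$, it follows that $N_t(H-CM)=o(v(t))$. By \eqref{lipschitz} and Slutsky's lemma, $\Gamma_t(H)/v(t)$ converges in law to the vector in \eqref{exact}.

The second coordinate of that vector is almost surely positive. Therefore $R_t(H)\to\infty$ in probability, and also almost surely because $R_t(H)$ is nondecreasing in $t$. The continuous mapping theorem, applied to the scale invariant function $(x,y,z)\mapsto zx/y^2$, gives the second assertion.
\proofend

\medskip
\noindent{\bf Proof of Theorem \ref{linear}.}
The function $c$ is continuous and has a finite limit, so it is bounded. As
\begin{equation}\label{v_infty}
 I_X(t)=\int_0^tc(s)^2v(s)\,\dd v(s)\leq\frac{v(t)^2}{2}\,\sup_{s<T}c(s)^2,
\end{equation}
we have $v(t)\to\infty$. For $H=cM$ we have $\|H_t-CM_t\|=|c(t)-C|\sqrt{v(t)}$, so \eqref{close} holds. Now apply Lemma \ref{main_lemma} and \eqref{error}.
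\proofend

\begin{Rem}\label{example}
If $c\equiv C\neq0$, then $H=CM$, and by \eqref{exact} the normalized error has the law of $\zeta_C$ for every $t\in(0,T)$. This happens when $\alpha\neq0$, $\int_0^T\sigma(s)^2\,\dd s<\infty$ and $b(t)=-\sigma(t)^2\big/\big(2\alpha\int_t^T\sigma(s)^2\,\dd s\big)$. For that family the identity in law was derived from a Laplace transform in \cite[Theorem 3.6]{BP2}.
\end{Rem}

Inequality \eqref{lipschitz} also handles bounded $v$. The following statement is \cite[Theorem 2.8 and Corollary 2.10]{BP}; it is not needed for Theorem \ref{perturbed}. The proof splits the sample to produce two independent normal variables, a device familiar from explosive autoregression; see Anderson \cite{And}.

\begin{Thm}\label{cauchy}
Assume that $I_X(t)\to\infty$ and $v(T):=\lim_{t\uparrow T}v(t)<\infty$. Then the limit law of $\sqrt{I_X(t)}\,(\halpha_t^X-\alpha)$ is standard Cauchy, and that of $R_t(cM)\,(\halpha_t^X-\alpha)$ is standard normal.
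\end{Thm}

\noindent{\bf Proof.}
Let $H=cM$. When $I_X(t)>1$, choose $u=u(t)\in(0,t)$ with $I_X(u)=\sqrt{I_X(t)}$; then $u(t)\to T$. For this $t$ put $G_s:=c(s)M_u\mathbf 1_{\{s>u\}}$. We have
\begin{align*}
 N_t(H-G)^2&=I_X(u)+\int_u^tc(s)^2\big(v(s)-v(u)\big)\,\dd v(s)\\
 &\leq\sqrt{I_X(t)}+\Big(1-\frac{v(u)}{v(T)}\Big)I_X(t)=o(I_X(t)).
\end{align*}
In particular $N_t(G)/\sqrt{I_X(t)}\to1$. The variables $M_u$ and $\int_u^tc\,\dd M$ are independent, centered and normal. They are nondegenerate because $0<I_X(u)<I_X(t)$. If $\xi$ and $\eta$ are their standardizations, then $\Gamma_t(G)=N_t(G)\,(\xi\eta,|\xi|,1)$. By \eqref{lipschitz} and Slutsky's lemma,
\[
 \Gamma_t(H)/\sqrt{I_X(t)}\distr(\xi\eta,|\xi|,1).
\]
As in Lemma \ref{main_lemma}, $R_t(H)\to\infty$ almost surely. By \eqref{error} the two limits are $\eta/\xi$ and $\sign(\xi)\eta$, which have the stated laws.
\proofend

\section{Strong consistency}

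Barczy and Pap \cite[Theorem 3.4]{BP} deduce strong consistency from the almost sure divergence of the observed information. Our proofs supply this divergence, so their argument applies with no extra assumption. It uses the strong law for a continuous local martingale $S$ on $[0,T)$ with $S_0=0$: if $\langle S\rangle_t\to\infty$ almost surely, then $S_t/\langle S\rangle_t\to0$ almost surely. See \cite[Chapter V, Exercises 1.16 and 1.18]{RevYor}.

\begin{Cor}\label{consistency}
Under the assumptions of Theorem \ref{linear} or of Theorem \ref{cauchy}, $\halpha_t^X\to\alpha$ almost surely.
\end{Cor}

\noindent{\bf Proof.}
With $H=cM$, the martingale $S_t(H)$ has quadratic variation $R_t(H)^2$, which tends to infinity almost surely. Apply the strong law to \eqref{error}.
\proofend

\section{Sublinear perturbation of the drift}\label{sec_perturbed}

We return to \eqref{SDE_Y}, now with
\begin{equation}\label{r}
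 a(x)=x+r(x),\qquad |r(x)|\leq L(1+|x|^\gamma),\qquad x\in\RR,
\end{equation}
where $r$ is Lipschitz, $L\geq0$ and $\gamma\in[0,1)$. The perturbed form of the theorem, \cite[Theorem 4.3]{BP}, reads as follows.

\begin{Thm}\label{perturbed}
Assume \eqref{hyp} and \eqref{r}, and let $\alpha=0$ or $\sign(\alpha)=\sign(C)$. Then, almost surely, $\halpha_t^Y$ exists for all $t$ close enough to $T$, and
\[
 \sqrt{I_Y(t)}\,\big(\halpha_t^Y-\alpha\big)\distr
 \frac{\sign(C)}{\sqrt2}\,\frac{\int_0^1W_s\,\dd W_s}{\int_0^1W_s^2\,\dd s}.
\]
\end{Thm}

\noindent{\bf Proof.}
As before, $c$ is bounded, and $v(t)\to\infty$ by \eqref{v_infty}. In view of \eqref{error} and Lemma \ref{main_lemma}, we only have to verify \eqref{close} for the process \eqref{H}.

Since $\alpha C\geq0$ and $b$ has the sign of $C$ near $T$, we have $\Phi'=\alpha b\Phi\geq0$ on some interval $[t_1,T)$. Hence $1/\Phi$ is bounded, and $\int_{t_1}^T|\Phi'|\Phi^{\gamma-2}\,\dd u\leq\Phi(t_1)^{\gamma-1}/(1-\gamma)$. Therefore
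\begin{equation}\label{K}
 K:=2L\,\sup_{s<T}\Big(\int_0^s|\Phi'(u)|\,\Phi(u)^{\gamma-2}\,\dd u+\Phi(s)^{\gamma-1}\Big)<\infty.
\end{equation}
The product rule gives
\begin{equation}\label{voc}
 \frac{Y_s}{\Phi(s)}-M_s=\int_0^sr(Y_u)\,\frac{\Phi'(u)}{\Phi(u)^2}\,\dd u.
\end{equation}
Let $m(t):=\sup_{s\leq t}(1+\|Y_s\|)/\Phi(s)$, which is finite for $t<T$. By \eqref{r} and Jensen's inequality,
\[
 \|r(Y_s)\|\leq L\big(1+\|Y_s\|^\gamma\big)\leq2L\,m(t)^\gamma\,\Phi(s)^\gamma,\qquad s\leq t.
\]
Applying Minkowski's integral inequality to \eqref{voc}, we obtain
\begin{equation}\label{key}
 \Big\|\frac{Y_s}{\Phi(s)}-M_s\Big\|+\frac{\|r(Y_s)\|}{\Phi(s)}\leq Km(t)^\gamma,\qquad s\leq t.
\end{equation}

We use \eqref{key} twice. First, since $\|M_s\|\leq\sqrt{v(t)}$ for $s\leq t$, it implies
\[
 m(t)\leq\sup_{s<T}\frac1{\Phi(s)}+\sqrt{v(t)}+Km(t)^\gamma .
\]
As $\gamma<1$, the last term is at most $m(t)/2$ plus a constant, so $m(t)=O(\sqrt{v(t)})$. Second, \eqref{key} with $s=t$ now gives $\|a(Y_t)/\Phi(t)-M_t\|=O(v(t)^{\gamma/2})$. Hence
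\[
 \|H_t-CM_t\|\leq|c(t)|\,\Big\|\frac{a(Y_t)}{\Phi(t)}-M_t\Big\|+|c(t)-C|\sqrt{v(t)}
 =o\big(\sqrt{v(t)}\big),
\]
which is \eqref{close}.
\proofend

\medskip
Lemma \ref{main_lemma} also gives $R_t(H)\to\infty$ almost surely here, so the proof of Corollary \ref{consistency} shows that $\halpha_t^Y$ is strongly consistent as well.

\begin{Rem}
The sign condition was used only to make $\Phi$ nondecreasing near $T$. It cannot be dropped. Take $T=1$, $\sigma\equiv1$, $b(t)=-1/(1-t)$ and $\alpha=1/2$. Then $c\equiv-1$ and $I_X(t)=\frac12\ln^2(1-t)$, so \eqref{hyp} holds. Following the idea of \cite[Remark 3.1]{DieKut} and \cite[Remark 4.2]{BP}, let $r(x)=-\max(-1,\min(x,1))$, so that $a$ vanishes on $[-1,1]$. On the event $\{\sup_{s<1}|B_s|<1\}$, which has positive probability, $Y=B$ and $\ell_t\equiv0$ for all $t<1$. On this event the likelihood never has a unique maximizer.
\end{Rem}

\end{document}
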